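# Approximation of batch consolidation with hard capacities by set cover

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the problem of processing splittable orders in as few batches as possible, when every batch comes from a given list, has its own capacity and eligible items, and can be used only once. This is unweighted set cover with hard capacities and splittable demands. We reduce it, with little loss, to covering without capacities. For equal capacities, if the set cover relaxation can be rounded within a factor $\gamma$ on a hereditary class of eligibility relations, we obtain a randomized $(\gamma+O(\log 2\gamma))$-approximation on that class. The same holds for arbitrary capacities when $\gamma$ refers to set cover with priorities, which is itself a special case. The consequences include a factor $\ln k+O(\ln\ln k)$ when each batch has at most $k$ eligible items, a constant factor for covering by unit disks, and a factor $2d+O(\log 2d)$ for $d$-dimensional rectangle stabbing. These factors are independent of the orders and capacities, and no constraint is violated.

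*Key words:* batch consolidation problem, hard capacities, set cover problem, integrality gap, approximation algorithm

## 1 Introduction

Suppose a plant has orders $r(v)\in\mathbb{Q}_{>0}$ on a set $V$ of $n$ items, and a list $J$ of available batches. Batch $j$ has capacity $c(j)\in\mathbb{Q}_{>0}$ and can be run at most once. The order of $v$ may be divided arbitrarily among a given set $N(v)\subseteq J$ of *eligible* batches. We want to process all orders with a minimum number of batches, and we call this the *limited batch consolidation problem*. Feasibility can be tested by a maximum flow and is assumed throughout. For integral data the flow can be taken integral. Hence the case of unit orders and integral capacities is the usual unweighted set cover problem with hard capacities.

Our starting point is the $k$-batch consolidation problem of Hong, Park and Chang [14]. There, batches have capacity 1, their supply is unlimited, and each can process a clique of at most $k$ items of a compatibility graph. For fixed $k$ this is a special case of our problem: the orders can be reduced below $n$ [14, Proposition 2.2], after which it suffices to list $n^2$ copies of each such clique. The main theorem of [14] converts an approximation for $k$-set cover into one for $k$-batch consolidation, at twice the factor. It yields $2H_k-1$, where $H_k$ is the $k$th harmonic number.

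Does such a transfer from set cover survive when the supply is limited? The argument of [14] runs a second copy of a batch to absorb an overflow. The transfer theorem of Berman, Karpinski and Lingas [5] also reuses sets. Without second copies, an overflow has to be passed to other batches, which may overflow in turn.

The general tool for hard capacities has been the greedy algorithm of Wolsey [25]; see also [4, 11]. Its factor is logarithmic in the size of the integral data, and it makes no use of the structure of the eligibility relation. One structured case is well understood, that in which each item has at most $f$ eligible batches. The work of [11, 21, 10] on this case led to the factor $f$ of Kao [15] and Wong [26]. In geometric settings, constant factors have been obtained by relaxing the constraints. Bandyapadhyay et al. [2] cover points by capacitated balls after enlarging the balls. Even et al. [13] obtain the factor $4d$ for capacitated rectangle stabbing by using each line up to twice.

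We prove a transfer theorem for every *hereditary* class of eligibility relations, that is, every class closed under deleting items and batches. Suppose the set cover relaxation can be rounded within a factor $\gamma$ on the class. Then, for equal capacities, limited batch consolidation is approximable within

$$\gamma+O(\log 2\gamma).$$

For arbitrary capacities the same is true with set cover replaced by its priority version, and this replacement is necessary. In particular, the integrality gap of the natural relaxation is determined, on every hereditary class, up to an additive logarithm of the gap.

The following factors result. They hold for arbitrary orders and capacities. Here $U$ is the ratio of the largest to the smallest capacity, and $\log$ is to base 2.

| Eligibility relation | Factor |
|---|---|
| At most $k\ge3$ eligible items per batch | $\ln k+O(\ln\ln k)$ |
| Domination in graphs of arboricity $a$ | $2a+O(\log 2a)$ |
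| Rectangle stabbing in dimension $d$ | $2d+O(\log 2d)$ |
| VC-dimension at most $d$ | $O(d\log(2\,OPT))$ |
| Unit disks of any fixed norm in $\mathbb{R}^2$ | $O(1)$ |
| Arbitrary disks in $\mathbb{R}^2$; halfspaces or axis-parallel unit cubes in $\mathbb{R}^3$ | $O(\log\log 4U)$ |

The first factor is optimal up to the $O(\ln\ln k)$ term unless P = NP. For unit orders it already follows from [25]. The fifth row models the situation motivating [14], in which eligibility means that production parameters are close, for two parameters. For unit orders and integral capacities we may assume $U\le n$, so the last factor is $O(\log\log n)$. To our knowledge, no factor $o(\log n)$ was known in the last two rows without relaxing a constraint, even for unit orders.

All our algorithms run in polynomial time and always return a feasible solution. The factors bound the expected number of batches. The hidden constants are large, so the first row improves on $2H_k-1$ only for large $k$. It is essential that all batches cost the same: with arbitrary costs, the case $|N(v)|=2$ is already as hard as general set cover [11].

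Several ingredients have precedents. Opening the batches of large fractional value and relieving them with the others is the approach of [11, 21, 10], where it relies on the bound $f$. We also use the filtering of Lin and Vitter [17]. Priority covering was used by Chakrabarty, Grant and Könemann [7] for column-restricted covering programs, in which a set gives its whole supply to each of its elements. The new points are a saturation step, after which *any* cover of the remaining items respects the capacities, and a way to relieve each open batch at constant expected cost without a bound on $f$.

Section 2 introduces the relaxation and two probabilistic tools. Section 3 gives the lower bounds. Section 4 presents the algorithm and its applications, and Section 5 lists open questions.

## 2 Preliminaries

For $j\in N(v)$ let $w_{jv}=r(v)/c(j)$. Processing a fraction $\xi$ of the order of $v$ in batch $j$ puts a *load* of $w_{jv}\xi$ on $j$, and each batch can carry load 1. We use the relaxation

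$$
\begin{aligned}
\min\ \sum_{j\in J}y_j\quad\text{subject to}\quad
&\sum_{j\in N(v)}x_{jv}=1 &&(v\in V),\\
&\sum_{v:\,j\in N(v)}w_{jv}x_{jv}\le y_j &&(j\in J),\\
&0\le x_{jv}\le y_j\le1 &&(v\in V,\ j\in N(v)).
\end{aligned}
$$

Its value $LP$ satisfies $1\le LP\le OPT$. Fix an optimal solution $(x,y)$ and delete the batches with $y_j=0$. Put $x_{jv}=w_{jv}=0$ for $j\notin N(v)$, and write $x_v(B)=\sum_{j\in B}x_{jv}$.

A *priority cover instance* consists of an eligibility relation and numbers $c(j)$ and $p(v)$. Its sets are

$$N_p(v)=\{j\in N(v):c(j)\ge p(v)\}.$$

A *cover* is a set of batches meeting every $N_p(v)$. There are no orders and no load constraints. A *fractional cover* is a vector $z\ge0$ with $z(N_p(v))\ge1$ for all $v$, and $|z|$ denotes the sum of its entries. We may always assume $z\le1$. The instance is *plain* if $N_p(v)=N(v)$ for all $v$. A *$\gamma$-rounding* is a polynomial-time algorithm, possibly randomized, that turns any fractional cover $z$ into a cover of expected size at most $\gamma|z|$.

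For $S\subseteq J$ define

$$a_{jv}=\frac{x_{jv}}{3y_j}\in[0,\tfrac13],\qquad g_v(S)=1-\prod_{j\in S}(1-a_{jv}).$$

Each $g_v$ is monotone and submodular, and $g_v(\emptyset)=0$. If $\Lambda y_j\le1$ for all $j\in B$, a *$\Lambda$-sample of $B$* contains each $j\in B$ independently with probability $\Lambda y_j$.

**Proposition 2.1** *Any $S\subseteq J$ can simultaneously process the fraction $g_v(S)$ of every order with load at most $\frac13$ on each batch. If $S$ is a $\Lambda$-sample of $B$, then*

$$\mathbb{E}[1-g_v(S)]\le e^{-\Lambda x_v(B)/3}.$$

**PROOF.** Since $g_v(S)\le\sum_{j\in S}a_{jv}$, batch $j$ need not take more than the fraction $a_{jv}$ of $v$. Its load is then at most $\sum_vw_{jv}a_{jv}\le\frac13$. By independence, the expectation equals $\prod_{j\in B}(1-\Lambda x_{jv}/3)$. □

We need the following lower-tail inequality [6, 24]. Let $f$ be monotone and submodular, with $f(\emptyset)=0$ and all marginal values at most 1. Let $S$ contain the elements independently, and let $\mu=\mathbb{E}f(S)>0$. Then, for $D\ge0$,

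$$\Pr[f(S)\le\mu-D]\le e^{-D^2/(2\mu)}.\tag{1}$$

The *greedy order* for a set function starts from the empty set and repeatedly appends an element of largest marginal value. A greedy prefix makes all marginal values small, a device also used in [1]. We choose the length of the prefix after seeing the sample.

**Proposition 2.2** *Let $F$ be monotone and submodular with $F(\emptyset)=0$, and let $G_i$ be the first $i$ elements of its greedy order. Let $S$ contain the elements independently, and suppose $\mathbb{E}F(S)\ge(1+\delta)b$, where $b\ge0$ and $0<\delta\le1$. Put $\eta=\Pr[F(S)<b]$ and $T=\min\{i\ge0:F(S\cup G_i)\ge b\}$. Then*

$$\mathbb{E}T\le 9\sqrt{\eta}/\delta^2.$$

**PROOF.** The whole ground set has value at least $b$, so $T$ exists. We claim that $\Pr[T>i]\le e^{-\delta^2i/4}$. This is trivial if $i=0$ or $F(G_i)\ge b$. Otherwise, every marginal value over $G_i$ is at most the $i$th greedy gain, which is at most $F(G_i)/i<b/i$. So (1) applies to

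$$f(X)=\frac ib\bigl(F(X\cup G_i)-F(G_i)\bigr).$$

The event $T>i$ says that $f(S)<\beta$, where $\beta=\frac ib(b-F(G_i))\in(0,i]$. Also $D:=\mathbb{E}f(S)-\beta\ge\delta i$. The exponent in (1) therefore satisfies

$$\frac{D^2}{2(D+\beta)}\ge\frac{\delta^2i^2}{2(\delta i+i)}\ge\frac{\delta^2i}4,$$

which proves the claim.

We also have $\Pr[T>i]\le\eta$. Taking the geometric mean of the two bounds,

$$\mathbb{E}T\le\sqrt\eta\sum_{i\ge0}e^{-\delta^2i/8}\le\sqrt\eta\,(1+8/\delta^2)\le9\sqrt\eta/\delta^2.\qquad\square$$

## 3 Inapproximability

Plain covering is the case of our problem with all orders 1 and all capacities $n$, and the two relaxations then have the same value. By the theorem of Trevisan [22] for $k$-set cover, our problem with at most $k$ eligible items per batch is thus NP-hard to approximate within $\ln k-O(\ln\ln k)$. With unequal capacities, priority covering is a special case too.

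**Proposition 3.1** *Given a feasible priority cover instance, one can compute in polynomial time integral orders and capacities, on the same eligibility relation, such that $OPT$ is the minimum size of a cover and $LP\le|z|$ for every fractional cover $z$.*

**PROOF.** Let $\pi(j)$ and $\pi(v)$ be the ranks of $c(j)$ and $p(v)$ among the distinct values of all these numbers. Put $M=|V|+|J|$. Give $v$ the order $M^{2\pi(v)}$ and $j$ the capacity $M^{2\pi(j)+1}$.

The batches with $\pi(j)<\pi(v)$ have total capacity less than the order of $v$. Hence every feasible solution is a cover.

Conversely, let $z\le1$ be a fractional cover. Set $y=z$, and set $x_{jv}=z_j/z(N_p(v))$ for $j\in N_p(v)$ and $x_{jv}=0$ otherwise. For $j\in N_p(v)$ we have $w_{jv}\le1/M$ and $x_{jv}\le z_j$. So $(x,y)$ is feasible for the relaxation. If $z$ is integral, it is a solution with $|z|$ batches. □

## 4 Approximation

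### 4.1 Priority-cover-based algorithm

Fix $0<\epsilon\le\frac14$ and put $\Lambda=\lceil30\ln(1/\epsilon)\rceil$. Then $\Lambda\ge42$ and

$$e^{-\Lambda/6}\le\epsilon^5.\tag{2}$$

Call $j$ *heavy* if $y_j\ge1/\Lambda$ and *light* otherwise. Let $L$ be the set of light batches.

The total load of item $v$ in the relaxation is $s_v=\sum_jw_{jv}x_{jv}>0$. Choose $t_v\in[s_v/\epsilon,2s_v/\epsilon)$ so that $p(v):=r(v)/t_v$ is an integral power of 2. Then $N_p(v)$ consists of the eligible batches with $w_{jv}\le t_v$. Markov's inequality and the load constraints give

$$x_v(N_p(v))\ge1-\epsilon,\qquad \sum_vt_v\le\frac2\epsilon\,LP.\tag{3}$$

**Algorithm 4.1**

**Step 1** *Let $V_0=\{v:x_v(L)\ge\frac12\}$. Draw a $\Lambda$-sample $S_1$ of $L$. Let it process the fraction $g_v(S_1)$ of each $v\in V_0$, as in Proposition 2.1. Set the remaining fraction to $q_v=1-g_v(S_1)$.*

**Step 2** *Let $A$ be the set of heavy batches. While some $j\notin A$ satisfies*

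$$\sum_{v\in V_0:\ j\in N_p(v)}w_{jv}q_v\ge\tfrac13,\tag{4}$$

*give $j$ portions of these remainders of total load exactly $\frac13$, decrease the $q_v$ accordingly, and add $j$ to $A$.*

**Step 3** *Put $J'=J\setminus A$ and $\rho_v=x_v(J')$. Partition $V$ into*

$$V_1=\{v:\rho_v\le\tfrac12\},\quad V_2=\{v:\tfrac12<\rho_v\le1-\epsilon\},\quad V'=\{v:\rho_v>1-\epsilon\}.$$

*For $u\in A$ and $v\in V_1\cup V_2$ let $\omega_{uv}=w_{uv}x_{uv}/(1-\rho_v)$. For $i=1,2$ and $X\subseteq J'$ define*

$$F_{u,i}(X)=\sum_{v\in V_i}\omega_{uv}\,g_v(X),\qquad b_{u,i}=\sum_{v\in V_i}\omega_{uv}\,\rho_v.$$

**Step 4** *Draw a fresh $\Lambda$-sample $S_2$ of $J'$. For each pair $(u,i)$, take the shortest prefix $G$ of the greedy order for $F_{u,i}$ such that $F_{u,i}(S_2\cup G)\ge b_{u,i}$. Let $R$ be the union of $S_2$ and all these prefixes.*

**Step 5** *Compute a cover $C$ of the auxiliary priority cover instance with items $V'$, batches $J'$ and thresholds $p$. Return $A\cup S_1\cup R\cup C$.*

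**Lemma 4.2** *The prefixes in Step 4 exist, and $\mathbb{E}|A\cup S_1\cup R|\le50\Lambda\cdot LP$.*

**PROOF.** There are at most $\Lambda\cdot LP$ heavy batches. Each iteration of Step 2 decreases $\sum_{v\in V_0}t_vq_v$ by at least $\frac13$, because it uses only pairs with $w_{jv}\le t_v$. By Proposition 2.1, (2) and (3), the expected initial value of this sum is at most $2\epsilon^4LP$. Therefore

$$\mathbb{E}|A|\le(\Lambda+6\epsilon^4)LP\le(\Lambda+1)LP.$$

Now condition on the outcome of Steps 1 and 2, and fix $u\in A$.

For $v\in V_1$, Proposition 2.1 and concavity give

$$\mathbb{E}g_v(S_2)\ge1-e^{-\Lambda\rho_v/3}\ge2\rho_v(1-e^{-\Lambda/6})\ge\tfrac32\rho_v.$$

So Proposition 2.2 applies to $F_{u,1}$ with $\delta=\frac12$. The prefix exists and has expected length at most 36.

For $V_2$, put $W=\sum_{v\in V_2}\omega_{uv}$. If $W=0$ the prefix is empty. Otherwise $b_{u,2}\le(1-\epsilon)W$, and the nonnegative variable $W-F_{u,2}(S_2)$ has expectation at most $\epsilon^5W$. Thus

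$$\mathbb{E}F_{u,2}(S_2)\ge(1-\epsilon^2)W\ge(1+\epsilon)b_{u,2},$$

and Markov's inequality gives $\Pr[F_{u,2}(S_2)<b_{u,2}]\le\epsilon^4$. By Proposition 2.2 with $\delta=\epsilon$, this prefix exists and has expected length at most 9.

Each of the two samples has expected size at most $\Lambda\cdot LP$. The total is at most

$$46\,\mathbb{E}|A|+2\Lambda\cdot LP\le(48\Lambda+46)LP\le50\Lambda\cdot LP.\qquad\square$$

**Lemma 4.3** *For every cover $C$ in Step 5, the returned batches can process all orders.*

**PROOF.** First let $v\in V'$. Since $J'\subseteq L$, we have $v\in V_0$. Keep the portions of $v$ processed in Steps 1 and 2, and give its remainder $q_v$ to one batch of $C\cap N_p(v)$. At the end of Step 2, inequality (4) fails for every $j\in J'$. So these remainders put load less than $\frac13$ on each batch of $C$.

For $v\in V_1\cup V_2$, discard any portions assigned in Steps 1 and 2. Let $R$ process the fraction $g_v(R)$ as in Proposition 2.1, and give each $u\in A$ the fraction

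$$(1-g_v(R))\,\frac{x_{uv}}{1-\rho_v}.$$

This completes the order, since $x_v(A)=1-\rho_v$. By monotonicity $F_{u,i}(R)\ge b_{u,i}$. Hence the load that these items put on $u$ is

$$\sum_{v\in V_1\cup V_2}\omega_{uv}(1-g_v(R))\le\sum_{v\in V_1\cup V_2}\omega_{uv}(1-\rho_v)\le y_u.$$

It remains to add up the loads.

- A heavy batch $u$ carries at most $y_u\le1$.
- A light batch $u\in A$ carries at most $\frac13$ from Step 1, at most $\frac13$ from Step 2, and at most $y_u<\frac13$ from $V_1\cup V_2$.
- A batch in $J'$ carries at most $\frac13$ as a member of each of $S_1$, $R$ and $C$. □

**Theorem 4.4** *For any instance and any $0<\epsilon\le\frac14$, Steps 1–4 find in randomized polynomial time a set of batches of expected size $O(\log(1/\epsilon))\,LP$ and an auxiliary priority cover instance with the following properties.*

1. *Its eligibility relation is obtained by deleting items and batches, its priorities are the capacities, and its thresholds are powers of 2.*
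2. *It comes with a fractional cover $z$ such that $|z|\le LP/(1-2\epsilon)$.*
3. *Any cover of it, together with the batches found, is a feasible solution.*

**PROOF.** For $v\in V'$, (3) gives

$$y(N_p(v)\cap J')\ge x_v(N_p(v)\cap J')\ge1-2\epsilon.$$

So we may take $z=y/(1-2\epsilon)$ on $J'$. Step 2 has at most $|J|$ iterations, and the functions in Step 4 are given explicitly. The rest follows from Lemmas 4.2 and 4.3. □

**Theorem 4.5** *On any hereditary class of eligibility relations, the limited batch consolidation problem has the following approximations relative to $LP$.*

1. *A $\gamma$-rounding for the priority instances of the class gives the factor $\gamma+O(\log2\gamma)$.*
2. *A $\gamma$-rounding for the plain instances gives the factor $\gamma+O(\log2\gamma)$ when all capacities are equal, and $O(\gamma(\log\log4U)^2)$ in general.*

**PROOF.** Take $\epsilon=1/(4\gamma)$. Then $\gamma/(1-2\epsilon)\le\gamma+1$, which proves the first statement. If all capacities are equal, the auxiliary instance is plain, and the same computation applies.

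For the last bound take $\epsilon=\frac14$, and call $\lfloor\log c(j)\rfloor$ the *level* of $j$. The levels lie in a range of $K\le\log4U$ consecutive integers. As the thresholds are powers of 2, each item accepts a suffix of this range.

Put $h=\lceil\log K\rceil+1$, pad the range to length $2^{h-1}$, and consider its dyadic intervals. Each level belongs to $h$ of them, and each suffix is a union of at most $h$ of them. Assign each item to an interval within its suffix on which its eligible batches have $z$-mass at least $1/h$. Each interval then defines a plain instance with fractional cover $hz$. Rounding all these instances uses at most $\gamma h^2|z|$ batches in expectation. □

Let $\gamma^*$ be the supremum of the integrality gaps of the priority instances of a hereditary class, and let $\Gamma^*$ be the supremum of $OPT/LP$ on the class. Using a minimum cover in Step 5, we get from Proposition 3.1 and Theorem 4.4

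$$\gamma^*\le\Gamma^*\le\gamma^*+O(\log2\gamma^*).$$

The same inequalities relate plain instances to instances with equal capacities.

### 4.2 Combinatorial restrictions

In *$d$-dimensional rectangle stabbing*, the items are axis-parallel boxes, and the batches are hyperplanes orthogonal to the axes. A hyperplane is eligible for the boxes it meets.

**Corollary 4.6** *For arbitrary orders and capacities, the problem is approximable within*

1. *$\ln k+O(\ln\ln k)$ if each batch has at most $k\ge3$ eligible items;*
2. *$2a+O(\log2a)$ if the items and the batches are the vertices of a graph of arboricity at most $a\ge1$, and $N(v)$ is the closed neighborhood of $v$;*
3. *$2d+O(\log2d)$ for $d$-dimensional rectangle stabbing;*
4. *$O(d\log(2\,OPT))$ if the family $\{N(v)\}$ has VC-dimension at most $d\ge1$.*

**PROOF.** (1) Priorities only remove eligible pairs, so the greedy algorithm is an $H_k$-rounding [18].

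(2) We use the rounding of [3, 12]. Orient the graph with outdegrees at most $a$. Select the batches with $z_j\ge1/(2a+1)$, and then one batch for each item still uncovered.

An item uncovered after the first selection receives mass at most $(a+1)/(2a+1)$ from itself and its out-neighbors. So it receives at least $a/(2a+1)$ from unselected in-neighbors. Each batch is an in-neighbor of at most $a$ items. Hence the number of such items is at most $2a+1$ times the unselected mass, and we have a $(2a+1)$-rounding.

(3) First let $d=1$. The batches are then linearly ordered and each $N(v)$ is an interval. Insert the batches in order of nonincreasing capacity, selecting some as we go. A *gap* is a maximal interval with no selected batch. Its mass is the total $z$-value of its inserted batches.

We keep all gap masses below 1. If an insertion raises the mass of a gap to $\mu\in[1,2)$, select a weighted median of its inserted batches. Both new gaps have mass at most $\mu/2$. The sum over all gaps of $\max\{0,\text{mass}-\frac12\}$ thereby drops by at least $\frac12$. The insertions raise this sum by at most $|z|$ in total. So at most $2|z|$ batches are selected.

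Once exactly the batches with $c(j)\ge p(v)$ have been inserted, $N(v)$ has mass at least 1. It therefore contains a selected batch, which lies in $N_p(v)$.

For general $d$, assign each item to a direction in which it has mass at least $1/d$, and round $\min\{1,dz\}$ in each direction. This is a $2d$-rounding.

(4) The sets $N(v)$ have $O(s/d)^d$ distinct intersections with any $s\ge d$ batches. Thresholds multiply this number by at most $s+1$. Hence the sets $N_p(v)$ have VC-dimension $O(d)$. The $\epsilon$-net theorem [19] gives, by random sampling, a cover of size $O(d|z|\log(2|z|))$. Apply Theorem 4.4 with $\epsilon=\frac14$. □

Lemmas 4.2 and 4.3 do not use the form $r(v)/c(j)$ of the loads. They hold for arbitrary positive $w_{jv}$ on the eligible pairs, with $t_v=s_v/\epsilon$ and with $\{j\in N(v):w_{jv}\le t_v\}$ in place of $N_p(v)$. The roundings in (1) and (2) tolerate any removal of eligible pairs. So these two factors remain valid when the capacity consumed by an item depends arbitrarily on the batch.

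### 4.3 Close production parameters

The *traces* of a set family on a set $B$ are its distinct intersections with $B$. The next lemma is a form of the shallow-cell rounding theorem of Varadarajan [23] and Chan et al. [8]. Since we need its dependence on $\psi$, we include a proof, in the spirit of the decay argument of [9].

**Lemma 4.7** *Let $\ell\ge2$ be an integer and $\psi\ge1$. Suppose that, on any $s$ batches, the sets $N_p(v)$ have at most $\psi s$ nonempty traces of size at most $\ell+1$. Then there is an $O(\ell\psi^{1/\ell})$-rounding, running in time polynomial in the input size and $\ell$.*

**PROOF.** Assume there is an item, so that $|z|\ge1$. Put $D=|J|+\ell$ and replace each $j$ by $\lceil Dz_j\rceil$ copies. There are $m\le2D|z|$ copies, and every item has at least $D\ge\ell+1$ of them. The hypothesis remains true for sets of copies. Order the copies uniformly at random, and let each item select its first copy.

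Put $h=\lceil2\ell m/D\rceil$, and let $P_s$ be the probability that position $s\ge h$ is selected. Condition on the first $s$ positions, and suppose that an item $v$ selects position $s$. The $\ell$th subsequent copy of $v$ lies at expected distance at most $\ell m/D$. So, with probability at least $\frac12$, it lies at a position $s'\le s+h$. In that case the trace of $v$ on the first $s'$ positions has $\ell+1$ elements, the first at $s$ and the last at $s'$.

Given the set of the first $s'$ copies, their order is uniform. Each of the at most $\psi s'$ traces of size $\ell+1$ has the above form with probability $\binom{s'-s-1}{\ell-1}\big/\binom{s'}{\ell+1}$. Moreover,

$$\frac{s'}{\binom{s'}{\ell+1}}=\frac{\ell+1}{\binom{s'-1}{\ell}}\le\frac{\ell+1}{\binom s\ell}.$$

Summing over $s'$, we obtain

$$P_s\le2\psi(\ell+1)\frac{\binom h\ell}{\binom s\ell}\le\Bigl(\frac{s_0}s\Bigr)^{\ell},\qquad\text{where } s_0=h\bigl(2\psi(\ell+1)\bigr)^{1/\ell}\ge h.$$

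The expected number of selected positions is thus at most

$$\sum_{s\ge1}\min\{1,(s_0/s)^2\}=O(s_0)=O(\ell\psi^{1/\ell}|z|).\qquad\square$$

A family of subsets of a linearly ordered set is *ABA-free* [16] if there are no members $X,Y$ and elements $i<j<l$ with $i,l\in X\setminus Y$ and $j\in Y\setminus X$.

**Lemma 4.8** *If the sets $N(v)$ are ABA-free, then every priority instance on them has an $O(1)$-rounding.*

**PROOF.** Take any $s$ batches and insert them in order of nonincreasing $c(j)$. Call a set *current* when it is a trace of $\{N(v)\}$ on the batches inserted so far. Every trace of $\{N_p(v)\}$ on the $s$ batches is current at some time. The times at which a nonempty set is current form an interval, which begins with the insertion of its last element.

Let $\nu_i$ count the sets of size $i$ that are ever current. Clearly $\nu_1\le s$. We show that $\nu_{i+1}\le\nu_i+(i+1)s$.

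Write a set counted by $\nu_{i+1}$ as $T\cup\{j\}$, where $j$ is inserted last. Then $T$ is current just before $j$ is inserted. If $T$ ceases to be current at this insertion, charge the set to $T$. Each $T$ is charged at most once.

Otherwise both $T$ and $T\cup\{j\}$ are current just after the insertion. Let $T\ne T'$ be two such sets of size $i$ for the same $j$, and take any $t\in T\setminus T'$ and $t'\in T'\setminus T$. ABA-freeness of $T\cup\{j\}$ and $T'$ shows that $t'$ is not between $t$ and $j$. Symmetrically, $t$ is not between $t'$ and $j$. So $T\setminus T'$ and $T'\setminus T$ lie on opposite sides of $j$. Thus $T$ and $T'$ have different numbers of elements to the left of $j$, and there are at most $i+1$ such sets for each $j$.

It follows that $\nu_1+\nu_2+\nu_3\le10s$. Apply Lemma 4.7 with $\ell=2$. □

**Theorem 4.9** *Fix a norm on $\mathbb{R}^2$. Let the items and batches be given as points, and let $j\in N(v)$ if and only if their distance is at most 1. Then, for arbitrary orders and capacities, the problem is approximable within a constant factor.*

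**PROOF.** By Theorem 4.5 it suffices to give an $O(1)$-rounding for priority instances. After a linear transformation, the unit ball $Q$ lies between the Euclidean disks of radii $\frac12$ and 1 about the origin. Partition the plane into square cells of side $\frac1{12}$.

Each cell shares eligible pairs with $O(1)$ cells. Assign each item $v$ to a cell in which $N_p(v)$ has $z$-mass $\Omega(1)$. At the loss of a constant factor, we may then treat each pair of an item cell and a batch cell separately. By Lemma 4.8 it remains to show that, for such a pair, the sets $N(v)$ are ABA-free.

The vectors from batches to items form a set of Euclidean diameter at most $\frac14$. If one of them has length at most $\frac14$, then all pairs are eligible and we are done.

Otherwise rotate the plane so that one of them points vertically upward. All of them then have first coordinate in $[-\frac14,\frac14]$ and positive second coordinate. Let $\varphi$ be the concave function describing the upper boundary of $Q$. A batch at $(\xi_j,\eta_j)$ is eligible for an item at $(\xi_v,\eta_v)$ exactly when

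$$\eta_v\le f_j(\xi_v),\qquad\text{where } f_j(\xi)=\eta_j+\varphi(\xi-\xi_j).$$

Order the batches by $\xi_j$. For $i<j$, concavity implies that $f_j-f_i$ is nondecreasing. Hence, if $i\in N(v)\setminus N(v')$ and $j\in N(v')\setminus N(v)$, then $\xi_v<\xi_{v'}$. A further $l>j$ in $N(v)\setminus N(v')$ would give $\xi_{v'}<\xi_v$, a contradiction. □

**Theorem 4.10** *Let the items be points, and let the batches be all disks in $\mathbb{R}^2$, all halfspaces in $\mathbb{R}^3$, or all axis-parallel unit cubes in $\mathbb{R}^3$, with eligibility given by containment. Then, for arbitrary orders and capacities, the problem is approximable within $O(\log\log4U)$.*

**PROOF.** For any $s$ objects of one of these types, the points lying in at most $\ell+1$ of them have $O(s\ell^2)$ distinct containment patterns (see [8]).

Apply Theorem 4.4 with $\epsilon=\frac14$. Since the thresholds are powers of 2, they define $K\le\log4U$ distinct nonempty sets $\{j:c(j)\ge p(v)\}$. So Lemma 4.7 applies with $\psi=O(K\ell^2)$. The choice $\ell=\lceil\log K\rceil+2$ gives an $O(\log2K)$-rounding. □

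**A tight example for Theorem 4.10.** For unit cubes, the bound cannot be improved relative to $LP$. Pach and Tardos [20] construct, for every small $\delta>0$, a finite family of axis-parallel rectangles with the following property. Call a point *deep* if it lies in at least a $\delta$ fraction of the rectangles. Then $\Omega(\delta^{-1}\log\delta^{-1})$ rectangles are needed to cover all deep points.

The VC-dimension is bounded, so some subfamily of size $\mathrm{poly}(1/\delta)$ approximates the fraction of every point within $\delta/2$ [19]. Take this subfamily as the batches, and keep one deep point for each containment pattern as the items. This instance has size $\mathrm{poly}(1/\delta)$ and a uniform fractional cover of value $2/\delta$. Its integrality gap is therefore $\Omega(\log\delta^{-1})$.

We may assume that the rectangles are closed and that all coordinates lie in $[0,\frac12]$. A point $(\xi,\eta)$ lies in $[a,b]\times[a',b']$ if and only if

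- $(\xi,-\xi,\eta)$ lies in the unit cube whose largest corner is $(b,-a,b')$, and
- $1-a'\ge1-\eta$.

This is a priority instance on unit cubes. Proposition 3.1 turns it into an instance of our problem with integral data at most $2^{\mathrm{poly}(1/\delta)}$. Replacing each item by copies of order 1 preserves $OPT$ and does not increase $LP$. Thus $OPT/LP=\Omega(\log\log\max\{n,4U\})$, even for unit orders.

## 5 Further research

We do not know whether the additive term $O(\log2\gamma)$ in Theorem 4.5 can be replaced by a constant. It cannot be dropped: one item of order slightly above 1, with two batches of capacity 1, has $\gamma=1$ and $OPT/LP$ close to 2. It is also open whether a stronger relaxation gives a constant factor for the objects of Theorem 4.10. Finally, the lower bound of Section 3 concerns arbitrary lists of eligible items, and we have not proved it for the clique model of [14].
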